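# Square-Root Regret for Decentralized Online Continuous DR-Submodular Maximization with One Linear Optimization per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online maximization of smooth monotone continuous DR-submodular functions. In each round, a node may use one stochastic gradient, one exchange with its neighbors, and one call to a linear optimization oracle (LOO). Under this budget, Zhang et al. (2022b) obtained a $(1-1/e)$-regret of $O(T^{4/5})$, which later work lowered to $O(T^{3/4})$ and then $O(T^{2/3})$. We propose Decentralized Perturbed Corrective Frank-Wolfe (**DPCFW**), whose $(1-1/e)$-regret is
$$\widetilde O\Big(\big(\rho^{-1/4}+d^{1/4}\rho^{-1/8}\big)\sqrt T+\sqrt{d/\rho}\Big).$$
Here $\rho$ is the spectral gap of the network, and $d$ is a Gaussian-width parameter that never exceeds the dimension. We also show that some polynomial dependence on the dimension is necessary. In dimension polynomial in $T$, every algorithm with one LOO call per round has $\alpha$-regret $\Omega(T^{3/4})$, for each fixed $\alpha>0$.

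## 1 Introduction

Continuous DR-submodular functions model diminishing returns in tasks such as recommendation and budget allocation. When the data arrive over time at the nodes of a network, a learner spends three resources: gradient queries, messages, and operations on the constraint set. For many constraint sets, linear optimization is much cheaper than projection.

Zhang et al. (2022b) gave two algorithms that use one gradient and one message per round. Mono-DMFW avoids projections and has $(1-1/e)$-regret $O(T^{4/5})$. DOBGA has regret $O(\sqrt T)$ but projects in every round. The gap between the two has since narrowed. With one LOO call per round, the best stated rate that we know of is $O(T^{2/3})$, both on a network (Wan et al., 2026) and on one machine (Pedramfar et al., 2024). This leads to the following question:

> **Is square-root $(1-1/e)$-regret attainable with one gradient, one message and one linear optimization per round?**

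We show that it is, up to logarithmic factors. Our contributions are as follows.

- We propose **DPCFW** and prove the bound in the abstract (Theorem 1). The gradient noise needs only bounded variance. The algorithm samples a pool of LOO answers and keeps reweighting it as gradients arrive. The main step of the analysis shows that this adaptive reuse costs $O(1/P)$ for a pool of size $P$, rather than the sampling error $O(1/\sqrt P)$.
- We obtain a new trade-off. For a fixed network and dimension, regret $\widetilde O(T^{1-\kappa/2})$ needs $\widetilde O(T^\kappa)$ communication rounds and $O(T^\kappa)$ LOO calls. The trade-off of Lu et al. (2025) uses $O(T^{2\kappa})$ calls.
- We prove an $\Omega(T^{3/4})$ lower bound on *approximate* regret in high dimension (Theorem 2). It covers randomized algorithms and linear rewards.

## 2 Related Works

Zhu et al. (2021) introduced the decentralized online problem and the DMFW algorithm. Zhang et al. (2022b) reduced its cost through blocking and through the boosting function of Zhang et al. (2022a). Liao et al. (2023) obtained projection-free regret $O(T^{3/4})$, and Lu et al. (2025) extended this to a trade-off. These last two results are dimension-free and need no smoothness. Lu et al. (2026) reach square-root regret with a separation oracle, which is a different form of access.

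The closest work is Wan et al. (2026). Their boosting reduction covers non-monotone and monotone rewards. In our normalization, it yields $O(\rho^{-1/4}\sqrt{T\log N})$ with projections. With one LOO call per round, it yields $O(T^{2/3}+\rho^{-1/4}\sqrt{T\log N})$ for smooth rewards and an oblivious adversary. The latter bound builds on the perturbed-leader method of Hazan and Minasyan (2020), whose guarantee also depends on the dimension.

In dimension $n$, one could instead simulate each projection with the $\widetilde O(n)$ LOO calls of a cutting-plane method (Lee et al., 2015), spread over as many rounds. That route leads to $\widetilde O(\sqrt{nT})$, which beats $T^{3/4}$ only for $n\ll\sqrt T$. On a fixed network, our bound beats $T^{3/4}$ whenever $d\ll T$, up to logarithms.

For ordinary regret, dimension-free $\Omega(T^{3/4})$ lower bounds are due to Sinha (2026), Aggarwal (2026) and Weibel et al. (2026). A lower bound on ordinary regret does not by itself bound the $(1-1/e)$-regret.

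**Table 1.** Dependence on $T$ of the $(1-1/e)$-regret and of the average cost per node and round.

| Method | Regret | # Com | # Grad | Access to the constraint set |
|---|---|---|---|---|
| DMFW (Zhu et al., 2021) | $O(\sqrt T)$ | $T^{3/2}$ | $T^{3/2}$ | $T^{3/2}$ LOO |
| Mono-DMFW (Zhang et al., 2022b) | $O(T^{4/5})$ | 1 | 1 | 1 LOO |
| DOBGA (Zhang et al., 2022b) | $O(\sqrt T)$ | 1 | 1 | 1 projection |
| Liao et al. (2023) | $O(T^{3/4})$ | $T^{-1/2}$ | 1 | $O(1)$ LOO |
| Lu et al. (2025) | $O(\sqrt T)$ | 1 | 1 | $O(T)$ LOO |
| Wan et al. (2026) | $O(T^{2/3})$ | $\le1$ | 1 | 1 LOO |
| **DPCFW (this paper)** | $\widetilde O(\sqrt T)$ | 1 | 1 | 1 LOO |

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean, vector inequalities are coordinatewise, and $[m]=\{1,\dots,m\}$. The letter $Z$, with or without indices, denotes a standard Gaussian vector in $\mathbb R^n$. The notation $\widetilde O$ hides logarithms of $T$, $N$ and $n$.

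### 3.2 Continuous DR-Submodularity

Let $\mathcal X=\prod_{i=1}^n[0,a_i]$. A differentiable $f:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla f\ge0$. It is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$, in which case it is concave along nonnegative directions. It is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

### 3.3 Problem Formulation

There are $N$ nodes on a connected graph and $T\ge2$ rounds. In round $t$, node $i$ plays $x_i(t)\in\mathcal K$, queries its local reward $f_{t,i}$, and may send a message to its neighbors. The $\alpha$-regret of node $j$ is
$$\mathcal R_\alpha(T,j)=\alpha\max_{u\in\mathcal K}\frac1N\sum_{t=1}^T\sum_{i=1}^Nf_{t,i}(u)-\frac1N\sum_{t=1}^T\sum_{i=1}^Nf_{t,i}(x_j(t)).$$
Outside Section 5 and Appendix B, we fix $\alpha=1-1/e$.

**Assumption 1.** The weight matrix $\mathbf A$ is symmetric, doubly stochastic and supported on the graph. Its second largest eigenvalue magnitude is at most $\beta\in(0,1)$. We write $\rho=1-\beta$.

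**Assumption 2.** The set $\mathcal K\subseteq\mathcal X$ is compact and convex. Both its diameter and $\max_{x\in\mathcal K}\|x\|$ are at most $D$. All nodes have the same measurable LOO $v(y)\in\arg\max_{x\in\mathcal K}\langle y,x\rangle$.

**Assumption 3.** The functions $f_{t,i}$ are fixed before play. They are nonnegative, monotone, DR-submodular and $L$-smooth, with $\|\nabla f_{t,i}\|\le G$.

**Assumption 4.** A query at $x\in\mathcal X$ uses fresh randomness and returns $\widetilde\nabla f_{t,i}(x)$, with mean $\nabla f_{t,i}(x)$ and $\mathbb E\|\widetilde\nabla f_{t,i}(x)-\nabla f_{t,i}(x)\|^2\le\sigma^2$.

Let $d\in[1,n]$ be any known number such that
$$\mathbb E\max_{x\in\mathcal K}\langle Z,x\rangle\le D\sqrt d .$$
The choice $d=n$ is always valid. For a polytope with $m\ge2$ vertices, $d=\min\{n,2\ln m\}$ is valid.

## 4 Decentralized Perturbed Corrective Frank-Wolfe

The $T^{2/3}$ methods average $K$ LOO answers and hold the resulting point for $K$ rounds. They pay $T/K$ for the finite average and $\sqrt{KT}$ for holding it. DPCFW avoids the second cost by continuing to move among the answers it already has.

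### 4.1 Boosting Auxiliary Function

For a reward $f$, the boosting function $F$ has gradient $\nabla F(x)=\int_0^1e^{z-1}\nabla f(zx)\,dz$. Under Assumption 3, this gradient is $L$-Lipschitz and has norm at most $G$. If $z$ has density $e^{z-1}/\alpha$ on $[0,1]$, then $\alpha\widetilde\nabla f(zx)$ is an unbiased estimate of it.

**Lemma 1** (Zhang et al., 2022a). *If $f$ is as in Assumption 3 and $x,u\in\mathcal X$, then $\alpha f(u)-f(x)\le\langle\nabla F(x),u-x\rangle$.*

Indeed, monotonicity and concavity along nonnegative directions give $\langle\nabla f(zx),u\rangle\ge f(u)-f(zx)$. Hence
$$e^{z-1}\langle\nabla f(zx),u-x\rangle\ge e^{z-1}f(u)-\tfrac{d}{dz}\big[e^{z-1}f(zx)\big].$$
Integrating over $[0,1]$ and using $f(0)\ge0$ gives the claim.

### 4.2 The Algorithm

Set
$$\Gamma=G+\sigma+LD,\qquad \ell=\ln(2T),\qquad d_T=\lceil d\ell^2\rceil,\qquad \tau=\Big\lceil\rho^{-1/2}\log_2\big(8N^{3/2}\sqrt n\,T\big)\Big\rceil .$$
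The algorithm has two integer inputs: a block length $B$ and a number $M$ of LOO calls per block. The other parameters are
$$k=\bigg\lceil\frac{\sqrt{T/B}}{(Md_T)^{1/4}}\bigg\rceil,\quad H=4k,\quad P=kM,\quad \eta=\frac{D}{16\Gamma k\sqrt M},\quad s=\frac{12\ell D}{\sqrt M}.\tag{1}$$
A *block* has $B$ rounds, and an *epoch* has $H$ blocks.

Each epoch has a *pool* of pairs $(v_r,v_r')\in\mathcal K^2$, $r\in[P]$. For $p\in[0,1]^P$ and $w\in\mathbb R^n$, define
$$x(p)=\frac1P\sum_{r=1}^P\big((1-p_r)v_r+p_rv_r'\big),\qquad X(w)=x\Big(\arg\min_{p\in[0,1]^P}\Big\{\|x(p)-w\|^2+\frac{D^2}{P^2}\|p\|^2\Big\}\Big).\tag{2}$$
Every $x(p)$ is feasible, and computing $X$ needs no access to $\mathcal K$.

Let $C_\tau$ be the Chebyshev polynomial of degree $\tau$, and put $\mathbf W=C_\tau(\mathbf A/\beta)/C_\tau(1/\beta)$. The three-term recurrence applies $\mathbf W$ in $\tau$ communication rounds, with one vector per message. The Gaussian vectors below are independent of each other and common to all nodes (see Remark 3).

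---

**Algorithm 1: DPCFW at node $i$**

Play $v(0)$ throughout epoch $0$, and set $\theta_1=\theta_2=0$. For each epoch $q=1,2,\dots$, do the following.

*Preparation, during blocks $2,\dots,H$ of epoch $q-1$, with at most $M$ LOO calls per block:*

1. Set $c_0=0$. For $r=1,\dots,P$, set $c_r=(1-\frac1r)c_{r-1}+\frac1r\,v(\theta_q-c_{r-1}+sZ_r'')$. Let $c=c_P$.
2. For $r\in[P]$, set $v_r=v(\theta_q-c+sZ_r)$ and $v_r'=v(\theta_q-c+sZ_r')$.

*Play, in blocks $b=1,\dots,H$ of epoch $q$, starting from $\Delta_{-1}=\Delta_0=0$:*

3. By a fixed deterministic routine, find $x_b\in x([0,1]^P)$ within distance $D/(2P)$ of $X(c+2\Delta_{b-2})$.
4. In each round $t$ of the block, play $x_b$, draw $z$ with density $e^{z-1}/\alpha$, and obtain $\alpha\widetilde\nabla f_{t,i}(zx_b)$.
5. Average these $B$ vectors. Round each coordinate at random, without bias, to an adjacent multiple of $\Gamma/\sqrt n$. Call the result $g_{b,i}$.
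6. During the next block, apply $\mathbf W$ to $(g_{b,j})_{j\in[N]}$. Round the local output coordinatewise to the nearest multiple of $\Gamma/(N\sqrt n)$ to obtain $g_b$. Set $\Delta_b=\Delta_{b-1}+\eta g_b$.

*Update, once $\Delta_H$ is known:*

7. Set $\theta_{q+2}=\theta_q+\Delta_H$.

---

The schedule is feasible when $B\ge\max\{\tau,M\}$. The vector $g_b$ is ready for block $b+2$, and $\theta_{q+2}$ is ready after the first block of epoch $q+1$. The remaining blocks of that epoch allow $(H-1)M\ge3P$ calls, at most one per round.

Several ingredients are known:

- Perturbed LOO calls and their smoothing interpretation come from Kalai and Vempala (2005), Abernethy et al. (2014), and Hazan and Minasyan (2020).
- Reweighting stored answers is the idea of fully corrective Frank-Wolfe (see Jaggi, 2013).
- Accelerated gossip within blocks follows Wan et al. (2024).
- Aggarwal (2026) uses two alternating copies to meet a per-round oracle limit.

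The new parts are the random pool in (2) and the analysis of its adaptive reuse.

**Theorem 1** (Proof in Appendix A). *Under Assumptions 1–4, let $\tau\le B\le T$ and $1\le M\le\min\{B,d_T\}$. In each round of Algorithm 1, each node uses at most one gradient query, one communication and one LOO call. In total it uses at most $\tau\lceil T/B\rceil$ communications and $M\lceil T/B\rceil$ LOO calls. For every $j\in[N]$,*
$$\mathbb E[\mathcal R_{1-1/e}(T,j)]\le460\,\Gamma D\left[\Big(\frac{d_T}{M}\Big)^{1/4}\sqrt{BT}+B\sqrt{d_T}\right].$$

**Remark 1.** Taking $B=\tau$ and $M=\min\{\tau,d_T\}$ gives
$$\mathbb E[\mathcal R_{1-1/e}(T,j)]\le460\,\Gamma D\Big[\sqrt{\tau T}+(\tau d_T)^{1/4}\sqrt T+\tau\sqrt{d_T}\Big].$$
This is the bound in the abstract. If $\tau>T$, it holds for any feasible play. The last term is at most the first once $T\ge\tau d_T$. If also $d\le\rho^{-1/2}$, the bound matches the projection-based rate of Wan et al. (2026) up to logarithms.

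**Remark 2.** For a fixed network and $\kappa\in(0,1]$, take $B=\max\{\tau,\lceil T^{1-\kappa}\rceil\}$ and $M=1$. For $d\le T^\kappa$, the regret is $\widetilde O(d^{1/4}T^{1-\kappa/2})$, with $\widetilde O(T^\kappa)$ communications and $O(T^\kappa)$ LOO calls.

**Remark 3.** In the setting of Remark 1, no shared seed is needed. One node can draw each Gaussian vector $\tau$ rounds before its use, and the others can relay it. This adds one vector to each message. The vector arrives in time because, by (4) below, every entry of $\mathbf W$ is positive, so the graph has diameter at most $\tau$.

**Remark 4.** The saving in oracle calls costs extra arithmetic. Problem (2) is a box-constrained quadratic program with $P\le M+\sqrt T$ variables and condition number at most $P+1$. An accelerated gradient method carries out Step 3 in $O(\sqrt P\log(2P))$ iterations of cost $O(nP)$, however complicated $\mathcal K$ is.

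**Remark 5.** The proof also applies to smooth concave rewards. In Step 4, use $\widetilde\nabla f_{t,i}(x_b)$, double $\Gamma$, and replace Lemma 1 by concavity. For $N=1$, the ordinary regret against an oblivious adversary is then $\widetilde O(d^{1/4}\sqrt T+\sqrt d)$. This improves the $T^{2/3}$ rate of Hazan and Minasyan (2020).

## 5 A Lower Bound on Approximate Regret

We now show that the dimension factor in Theorem 1 cannot be dropped. Let $N=1$. Call a randomized algorithm *admissible* if it satisfies three conditions:

- It is told only $n$, $T$, $0\in\mathcal K\subseteq[0,1]^n$, $D=2$ and $G=1$, and it sees all of $f_t$ after round $t$.
- It makes at most one LOO call before each decision and has no other access to $\mathcal K$.
- It is almost surely feasible on every such instance.

**Theorem 2** (Proof in Appendix B). *Let $T\ge4$ be a perfect square and $n=T^{38}$. For every admissible algorithm, there are a down-closed polytope $\mathcal K$, an exact LOO, and a fixed sequence of monotone linear rewards such that, for all $\alpha\in(0,1]$,*
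$$\mathbb E[\mathcal R_\alpha(T,1)]\ge\frac\alpha8\,T^{3/4}-3 .$$

**Remark 6.** Thus no admissible algorithm guarantees $(1-1/e)$-regret $n^{o(1)}\widetilde O(\sqrt T)$. The theorem does not show that the exponent $1/4$ of $d$ is optimal.

## 6 Conclusion

With one gradient, one message and one linear optimization per round, DPCFW lowers the $(1-1/e)$-regret from $O(T^{2/3})$ to $\widetilde O(\sqrt T)$. A polynomial dimension factor is unavoidable at this rate. Our results are theoretical and assume an oblivious adversary. We leave open the best exponent of $d$, and whether $O(n)$ arithmetic per round suffices.

## Appendix A. Proofs in Section 4

Write $\varepsilon=D/\sqrt P$. From (1), $LD\le\Gamma$ and $M\le\min\{B,d_T\}$, we have
$$\eta H\Gamma=\frac{D}{4\sqrt M},\qquad \eta HL\le\frac14,\qquad \eta^2H\Gamma^2=\frac{\varepsilon^2}{64},\qquad M\le P\le M+\sqrt{\frac{TM}{B}}\le2T.\tag{3}$$
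We pad the last epoch with zero rewards.

The *ideal run* is Algorithm 1 with Step 6 returning exactly $g_b=\frac1N\sum_ig_{b,i}$. In this run, all nodes have the same state and play the same point. For a block $b$, let
$$V_b=\frac1{BN}\sum_{t\text{ in block }b}\ \sum_{i=1}^N\nabla F_{t,i}.$$
This vector field is deterministic, $L$-Lipschitz, and bounded by $\Gamma$.

First, we show that it suffices to analyze the ideal run.

**Lemma 2.** *In the ideal run, conditionally on the history before block $b$, the vector $g_b$ has mean $V_b(x_b)$ and second moment at most $\Gamma^2$. With probability at least $1-1/T$, the actual and ideal runs coincide.*

*Proof.* The mean is correct because the gradient estimates and the rounding are unbiased. Rounding adds variance at most $\Gamma^2/(4n)$ per coordinate. So $g_{b,i}$ has conditional second moment at most $\alpha^2(G^2+\sigma^2)+\Gamma^2/4\le\Gamma^2$. By Jensen's inequality, so does $g_b$.

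We have $|C_\tau|\le1$ on $[-1,1]$, and
$$C_\tau(1/\beta)\ge\tfrac12\Big(\frac{1+\sqrt{1-\beta^2}}{\beta}\Big)^\tau\ge\tfrac12(1+\sqrt\rho)^\tau\ge\tfrac12\,2^{\tau\sqrt\rho}.$$
Therefore
$$\Big\|\mathbf W-\frac{\mathbf 1\mathbf 1^\top}{N}\Big\|\le\frac1{4N^{3/2}\sqrt n\,T}.\tag{4}$$
Suppose that $\sum_i\|g_{b,i}\|^2\le NT^2\Gamma^2$. Then each node's gossip output is within $\Gamma/(4N\sqrt n)$ of the true average. The coordinates of that average are multiples of $\Gamma/(N\sqrt n)$, so Step 6 recovers it exactly.

In the ideal run, Markov's inequality shows that the supposition fails in a given block with probability at most $T^{-2}$. A union bound over at most $T$ blocks, with induction over the blocks, completes the proof. ∎

Until the proof of Theorem 1, we consider only the ideal run. Define
$$h(y)=\mathbb E\max_{x\in\mathcal K}\langle y+sZ,x\rangle,\qquad \mu(y)=\mathbb E\,v(y+sZ)\in\mathcal K,\qquad \Phi(\theta)=\min_y\Big\{h(y)+\tfrac12\|\theta-y\|^2\Big\}.$$
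The support function of $\mathcal K$ is convex and Lipschitz, and has gradient $v$ almost everywhere. Hence $h$ is convex and differentiable with $\nabla h=\mu$.

The function $\Phi$ is the Moreau envelope of $h$, and we use its standard properties (Bauschke and Combettes, 2017). It is convex and $1$-smooth. The minimizer in its definition is $y(\theta)=\theta-\nabla\Phi(\theta)$, which is $1$-Lipschitz in $\theta$, and
$$\nabla\Phi(\theta)=\mu(y(\theta)).\tag{5}$$
For $u\in\mathcal K$ we have $h(y)\ge\langle y,u\rangle$, so
$$\Phi(\theta)\ge\langle\theta,u\rangle-\tfrac12D^2,\qquad \Phi(0)\le h(0)\le sD\sqrt d\le12D^2\sqrt{d_T/M}.\tag{6}$$

Now fix an epoch $q\ge1$, and write $\theta=\theta_q$ and $\pi=\nabla\Phi(\theta)$. Let $\mathcal F$ be the $\sigma$-field generated by $(\theta,c)$. The pool's Gaussian vectors $Z_r,Z_r'$ are independent of $\mathcal F$.

We next show that Step 1 locates $\pi$. The proof combines the approachability argument of Blackwell (1956) with a hyperbolic cosine bound as in Pinelis (1994).

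**Lemma 3.** *We have $\mathbb E\|c-\pi\|^2\le\varepsilon^2$ and $\Pr(\|c-\pi\|>\varepsilon\sqrt{2\ell})\le1/T$.*

*Proof.* Let $U_r=r(c_r-\pi)$. Then $U_0=0$ and $U_r=U_{r-1}+e_r$, where $e_r=v(\theta-c_{r-1}+sZ_r'')-\pi$ has norm at most $D$. By (5) and the monotonicity of $\mu$,
$$\mathbb E[\langle U_{r-1},e_r\rangle\mid\theta,c_{r-1}]=(r-1)\big\langle c_{r-1}-\pi,\ \mu(\theta-c_{r-1})-\mu(\theta-\pi)\big\rangle\le0.$$
Hence $\mathbb E\|U_P\|^2\le PD^2$, which is the first claim.

For the second, put $a=\|U_{r-1}\|$ and $Y=a^2+D^2+2\langle U_{r-1},e_r\rangle$. Then $\|U_r\|^2\le Y$. Moreover, $Y$ lies in $[(a-D)^2,(a+D)^2]$, and its conditional mean is at most the midpoint of this interval. For $\lambda>0$, the function $y\mapsto\cosh(\lambda\sqrt y)$ is convex and increasing. Bounding it by its chord gives
$$\mathbb E[\cosh(\lambda\|U_r\|)\mid\theta,c_{r-1}]\le\cosh(\lambda a)\cosh(\lambda D).$$
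Thus $\mathbb E\cosh(\lambda\|U_P\|)\le e^{P\lambda^2D^2/2}$. Markov's inequality with $\lambda=\sqrt{2\ell/P}/D$ gives $\Pr(\|U_P\|>D\sqrt{2\ell P})\le2e^{-\ell}=1/T$. ∎

The next lemma shows that the map $X$ depends only weakly on the pool.

**Lemma 4.** *The map $X$ is $1$-Lipschitz. There is a map $\bar X:\mathbb R^n\to\mathcal K$, determined by $\mathcal F$, such that $\mathbb E\|X(w)-\bar X(w)\|^2\le\varepsilon^2$ for every $\mathcal F$-measurable $w$.*

*Proof.* Let $\operatorname{clip}$ denote truncation to $[0,1]$, and define
$$m_r(y)=v_r+\operatorname{clip}\Big(\frac{P\langle y,v_r'-v_r\rangle}{D^2}\Big)(v_r'-v_r),\qquad \hat m=\frac1P\sum_rm_r,\qquad \bar m(y)=\mathbb E[m_1(y)\mid\mathcal F].$$
These maps are continuous and $\mathcal K$-valued. They are also monotone operators, meaning that $\langle m(y)-m(y'),y-y'\rangle\ge0$.

The optimality conditions of (2) read $p_r=\operatorname{clip}(P\langle w-X(w),v_r'-v_r\rangle/D^2)$. Hence $X(w)=\hat m(w-X(w))$. Monotonicity then gives
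$$\|X(w)-X(w')\|^2\le\langle X(w)-X(w'),w-w'\rangle,$$
so $X$ is $1$-Lipschitz.

Let $\bar X(w)\in\mathcal K$ solve $x=\bar m(w-x)$. A solution exists by Brouwer's theorem and is unique by monotonicity. Write $x=X(w)$, $\bar x=\bar X(w)$ and $\tilde x=\hat m(w-\bar x)$. Monotonicity of $\hat m$ gives $\langle x-\tilde x,\bar x-x\rangle\ge0$, that is,
$$\|x-\bar x\|^2\le\langle\tilde x-\bar x,x-\bar x\rangle.$$
So $\|x-\bar x\|\le\|\tilde x-\bar x\|$. Given $\mathcal F$, the vector $\tilde x$ is an average of $P$ independent $\mathcal K$-valued vectors with mean $\bar x$. Its variance is therefore at most $D^2/P$. ∎

We now compare the epoch with a noiseless trajectory, as in propagation-of-chaos arguments (Sznitman, 1991). Set $\bar\Delta_{-1}=\bar\Delta_0=0$ and
$$\bar x_b=\bar X(c+2\bar\Delta_{b-2}),\qquad \bar\Delta_b=\bar\Delta_{b-1}+\eta V_b(\bar x_b).$$
This trajectory is used only in the analysis. It is $\mathcal F$-measurable because the rewards are fixed in advance. By (3), $\|\bar\Delta_H\|\le D/(4\sqrt M)$.

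**Lemma 5.** *The deviation $\delta=\Delta_H-\bar\Delta_H$ satisfies $\mathbb E\|\delta\|^2\le\varepsilon^2$.*

*Proof.* Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and let $E=\max_{b\le H}\|\Delta_b-\bar\Delta_b\|_{L^2}$, which is finite. We have
$$\Delta_b-\bar\Delta_b=\eta\sum_{a\le b}\big(g_a-V_a(x_a)\big)+\eta\sum_{a\le b}\big(V_a(x_a)-V_a(\bar x_a)\big).$$
By Lemma 2, the first term is a martingale, with $L^2$ norm at most $\eta\Gamma\sqrt H=\varepsilon/8$. The tolerance in Step 3 is at most $\varepsilon/2$, so Lemma 4 gives $\|x_a-\bar x_a\|_{L^2}\le\varepsilon/2+2E+\varepsilon$. Since $\eta HL\le1/4$,
$$E\le\frac\varepsilon8+\frac14\Big(2E+\frac{3\varepsilon}2\Big)=\frac E2+\frac\varepsilon2.$$
Hence $E\le\varepsilon$. ∎

Let $\bar\pi=\nabla\Phi(\theta+\bar\Delta_H)$. The pool is drawn without knowledge of $\bar\pi$, yet it can be reweighted into a nearly unbiased estimate of $\bar\pi$.

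**Lemma 6.** *There is a random $p\in[0,1]^P$ such that $\hat x=x(p)$ satisfies*
$$\mathbb E\big\|\mathbb E[\hat x\mid\mathcal F]-\bar\pi\big\|\le\frac{2D}T,\qquad \mathbb E\|\hat x-\bar\pi\|^2\le5\varepsilon^2.$$

*Proof.* We condition on $\mathcal F$ until the last paragraph. Put
$$y_0=\theta-c,\qquad a=\frac{y(\theta+\bar\Delta_H)-y_0}{s},\qquad \Lambda(Z)=e^{\langle a,Z\rangle-\|a\|^2/2},\qquad Y(Z)=v(y_0+sZ)-\mu(y_0).$$
By (5), a Gaussian change of measure, and $\mathbb EY=0$,
$$\bar\pi=\mu(y_0+sa)=\mu(y_0)+\mathbb E[(\Lambda-1)Y].$$
Let $\varphi$ be $\Lambda-1$ truncated to $[-\frac12,\frac12]$, and choose $p_r=\frac12(1+\varphi(Z_r')-\varphi(Z_r))\in[0,1]$. The $r$-th summand of $x(p)$ is
$$\tfrac12(v_r+v_r')+\tfrac12\big(\varphi(Z_r')-\varphi(Z_r)\big)(v_r'-v_r).$$
These summands are independent, lie in $\mathcal K$, and have mean $\mu(y_0)+\mathbb E[\varphi Y]$. So $\hat x$ has variance at most $\varepsilon^2$. Its bias $\zeta=\mathbb E[\hat x\mid\mathcal F]-\bar\pi$ satisfies both $\|\zeta\|\le D$ and $\|\zeta\|\le D\,\mathbb E|\Lambda-1-\varphi|$.

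Suppose that $\|c-\pi\|\le\varepsilon\sqrt{2\ell}$. Since $y(\cdot)$ is $1$-Lipschitz, $y(\theta)=\theta-\pi$, $P\ge M$ and $\ell\ge1$,
$$\|a\|\le\frac{\|\bar\Delta_H\|+\|c-\pi\|}{s}\le\frac{2D\sqrt{\ell/M}}{s}=\frac1{6\sqrt\ell}.$$
Then $\mathbb E(\Lambda-1)^2=e^{\|a\|^2}-1\le1$. Also, $|\Lambda-1|>\frac12$ forces $|\langle a,Z\rangle|>\ln\frac32-\frac1{72}>\frac13$. This event has probability at most $2e^{-2\ell}\le T^{-2}$. By Cauchy–Schwarz, $\mathbb E|\Lambda-1-\varphi|\le1/T$, and so $\|\zeta\|\le D/T$.

By Lemma 3, the supposition fails with probability at most $1/T$. Hence $\mathbb E\|\zeta\|\le2D/T$. Using $P\le2T$, we also get $\mathbb E\|\zeta\|^2\le2D^2/T\le4\varepsilon^2$. Adding the variance proves the second claim. ∎

Next, the usual regularized-leader argument shows that the algorithm competes with $\hat x$.

**Lemma 7.** *We have*
$$\eta\,\mathbb E\sum_{b=1}^H\langle g_b,x_b\rangle\ge\mathbb E\Big[\langle\Delta_H,\hat x\rangle-\tfrac14\|\hat x-c\|^2\Big]-\tfrac12\varepsilon^2.$$

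*Proof.* Define
$$\Psi(\Delta)=\max_{p\in[0,1]^P}\Big\{\langle\Delta,x(p)\rangle-\tfrac14\|x(p)-c\|^2-\frac{D^2}{4P^2}\|p\|^2\Big\}.$$
Completing the square shows that the maximizer satisfies $x(p)=X(c+2\Delta)$. With $g_0=0$, Lemma 4 and Step 3 give
$$\Psi(\Delta_b)-\Psi(\Delta_{b-1})\le\eta\langle g_b,X(c+2\Delta_b)\rangle\le\eta\langle g_b,x_b\rangle+\eta\|g_b\|\Big(2\eta\|g_b+g_{b-1}\|+\frac D{2P}\Big).$$
By Lemma 2 and (3), the last terms have total expectation at most
$$4\eta^2H\Gamma^2+\frac{\eta H\Gamma D}{2P}\le\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}8.$$
Finally, $\Psi(0)\le0$ and $\Psi(\Delta_H)\ge\langle\Delta_H,\hat x\rangle-\frac14\|\hat x-c\|^2-\frac14\varepsilon^2$. Summing over $b$ proves the lemma. ∎

Combining these lemmas leaves only errors of second order in $\varepsilon$.

**Lemma 8.** *We have*
$$\mathbb E\Big[\Phi(\theta+\Delta_H)-\Phi(\theta)-\eta\sum_{b=1}^H\langle g_b,x_b\rangle\Big]\le11\varepsilon^2.$$

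*Proof.* Since $\Phi$ is convex and $1$-smooth,
$$\Phi(\theta+\Delta_H)\le\Phi(\theta+\bar\Delta_H)+\langle\bar\pi,\delta\rangle+\tfrac12\|\delta\|^2,$$
$$\Phi(\theta)\ge\Phi(\theta+\bar\Delta_H)-\langle\bar\pi,\bar\Delta_H\rangle+\tfrac12\|\bar\pi-\pi\|^2.$$
Subtracting gives
$$\Phi(\theta+\Delta_H)-\Phi(\theta)\le\langle\Delta_H,\bar\pi\rangle+\tfrac12\|\delta\|^2-\tfrac12\|\bar\pi-\pi\|^2.$$
We also have $\frac14\|\hat x-c\|^2\le\frac12\|\bar\pi-\pi\|^2+\|\hat x-\bar\pi\|^2+\|c-\pi\|^2$. By Lemma 7, the quantity to be bounded is therefore at most
$$\mathbb E\langle\bar\Delta_H,\bar\pi-\hat x\rangle+\mathbb E\langle\delta,\bar\pi-\hat x\rangle+\tfrac12\mathbb E\|\delta\|^2+\mathbb E\|\hat x-\bar\pi\|^2+\mathbb E\|c-\pi\|^2+\tfrac12\varepsilon^2.$$
Because $\bar\Delta_H$ is $\mathcal F$-measurable, Lemma 6 bounds the first term by $\frac D4\cdot\frac{2D}T\le\varepsilon^2$. By Cauchy–Schwarz and Lemmas 5 and 6, the second is at most $\sqrt5\,\varepsilon^2\le3\varepsilon^2$. By Lemmas 3, 5 and 6, the others sum to at most $(\frac12+5+1+\frac12)\varepsilon^2$. ∎

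**Proof of Theorem 1.** The resource counts follow from the schedule in Section 4.2.

Let $u$ be the best fixed point in hindsight, which is deterministic. There are at most $T/(BH)$ epochs after epoch $0$. Sum Lemma 8 over the odd epochs and over the even epochs. By Step 7, each sum telescopes. Applying (6) to both gives
$$\eta\,\mathbb E\sum_{q\ge1}\sum_{b=1}^H\langle g_b,u-x_b\rangle\le D^2+24D^2\sqrt{\frac{d_T}M}+\frac{11D^2T}{4Bk^2M}\le28D^2\sqrt{\frac{d_T}M}.$$
The last step uses $k^2\ge T/(B\sqrt{Md_T})$ and $M\le d_T$.

By Lemmas 1 and 2, the expected $\alpha$-regret of the ideal run in a block is at most $B\,\mathbb E\langle g_b,u-x_b\rangle$. So the epochs $q\ge1$ contribute at most
$$\frac B\eta\cdot28D^2\sqrt{\frac{d_T}M}=448\,\Gamma D\,kB\sqrt{d_T}.$$
Each reward is nonnegative and varies by at most $GD$ over $\mathcal K$. Hence epoch $0$ contributes at most $4kBGD$. The actual run is always feasible, so by Lemma 2, passing from the ideal run to the actual run costs at most $\frac1T\cdot TGD=GD$.

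The total is at most $453\,\Gamma D\,kB\sqrt{d_T}$. Substituting $k\le1+\sqrt{T/B}\,(Md_T)^{-1/4}$ proves the theorem. ∎

## Appendix B. Proofs in Section 5

As in Sinha (2026), the oracle reveals a chain of vertices one at a time, and the rewards stay ahead of the revealed part. His construction hides the chain by a rotation, which would destroy monotonicity. We hide it in random sets of coordinates instead. The notation below is local to this appendix.

Let $T=m^2$ and $R=T^{22}$. Draw disjoint $R$-subsets $I_1,\dots,I_T$ of $[n]$ uniformly at random, and let $u_j=\mathbf 1_{I_j}/\sqrt R$. Put $j^+=m\lceil j/m\rceil$ and $\lambda_j=1-j/(2T)$. Define
$$w_j=\frac{\lambda_j}m\Big(\sum_{i\le j}u_i+(j^+-j)u_j\Big),\qquad f_t(x)=\frac1{\sqrt m}\sum_{t<i\le t^+}\langle u_i,x\rangle.$$

The *generators* are, in this order, the $n$ coordinate vectors, the vector $\mathbf 1/\sqrt n$, and $w_1,\dots,w_T$. Let $\mathcal K\subseteq[0,1]^n$ consist of the nonnegative vectors dominated by a convex combination of generators. Every generator has squared norm at most $2$. Since $\mathcal K$ lies in the nonnegative orthant, $D=2$ is valid. Clearly $G=1$ is valid too.

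Given a query $y$, the oracle forms its positive part $c$ and picks the first generator maximizing $\langle c,\cdot\rangle$. It returns that generator with the coordinates outside the support of $c$ set to zero. This is an exact LOO for $\mathcal K$.

The *restricted run* is the run in which the oracle ignores $w_{t+1},\dots,w_T$ in each round $t$.

**Lemma 9.** *With probability at least $1-1/T$, the restricted and actual runs coincide.*

*Proof.* Consider round $t$ of the restricted run. Condition on the algorithm's randomness, on $I_1,\dots,I_{t-1}$, and on the union $W=I_t\cup\dots\cup I_{t^+}$. These determine all earlier rewards and answers, and hence $c$. If $c=0$, both oracles return $0$.

Otherwise, put $\gamma_i=\langle c,u_i\rangle$. The sum $S=\sum_{i\le t^+}\gamma_i$ is also determined by the conditioning. So we may rescale $c$ to satisfy
$$\max\{\|c\|_\infty,\ \|c\|_1/\sqrt n,\ S\}=1.$$
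Let $\nu=1/(10T^2)$. We bound the fluctuations of $\gamma_i$ in two cases.

- For $t\le i\le t^+$, the set $I_i$ is a uniform $R$-subset of $W$. These $\gamma_i$ have a common mean $\omega\le S\le1$. Sampling without replacement has no larger variance than sampling with replacement. Since $\|c\|_\infty\le1$, the variance of $\gamma_i$ is thus at most the average entry of $c$ on $W$, which is $\omega/\sqrt R\le T^{-11}$. Chebyshev's inequality gives $\Pr(|\gamma_i-\omega|>\nu)\le100T^{-7}\le T^{-3}$.
- For $i>t^+$, the set $I_i$ is a uniform $R$-subset of a set of size at least $n/2$. So $\mathbb E\gamma_i\le2\sqrt{R/n}=2T^{-8}$. Markov's inequality gives $\Pr(\gamma_i>\nu)\le20T^{-6}\le T^{-3}$.

With probability at least $1-1/T$, none of these deviations occurs for any pair $(t,i)$. We work on this event.

Write $\langle c,w_j\rangle=\lambda_jS_j/m$, where $S_j=\sum_{i\le j}\gamma_i+(j^+-j)\gamma_j$. For $t\le j\le t^+$, we have $|S_j-S|=|\sum_{j<i\le t^+}(\gamma_j-\gamma_i)|\le2m\nu$. For $j>t^+$, we have $0\le S_j-S\le T\nu$. Thus $|S_j-S|\le1/(10T)$ for all $j\ge t$.

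Fix $j>t$. If $S<1$, one of the first $n+1$ generators has value $1$, while $\langle c,w_j\rangle\le(1+\frac1{10T})/m<1$. If $S=1$, then
$$m\langle c,w_t-w_j\rangle\ge\frac1{2T}-\frac2{10T}>0.$$
In both cases $w_j$ is not a maximizer. So the two oracles agree in every round. ∎

**Proof of Theorem 2.** First, every decision lies almost surely in the convex hull of $0$ and the answers received so far. We recall the argument of Aggarwal (2026).

Fix the instance. Its oracle has finitely many possible answers. For each subset $\mathcal S$ of them, consider the set $\operatorname{conv}(\mathcal S\cup\{0\})$ with the same rewards. Give it an exact oracle that returns the original answer whenever that answer lies in $\mathcal S$. Almost surely, the algorithm is feasible on all of these finitely many instances at once. If $\mathcal S$ is the set of answers received before a decision, the run on the corresponding instance produces that same decision. The claim follows.

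In the restricted run, every answer up to round $t$ is dominated either by one of the first $n+1$ generators or by some $w_j$ with $j\le t$. On the former, $f_t$ is at most $\max\{R^{-1/2},\sqrt{mR/n}\}\le1/T$. On the latter, $f_t$ vanishes. Also, $f_t\le\sqrt2$ on $\mathcal K$. By Lemma 9, the expected total reward in the actual run is at most $1+\sqrt2<3$. Hence some fixed choice of $I_1,\dots,I_T$ gives expected total reward below $3$.

For every choice of these sets, the feasible point $w_T=\frac1{2m}\sum_iu_i$ earns
$$\sum_{t=1}^Tf_t(w_T)=\frac1{2m^{3/2}}\sum_{t=1}^T(t^+-t)=\frac{\sqrt m\,(m-1)}4\ge\frac{T^{3/4}}8.$$
Multiplying by $\alpha$ and subtracting the algorithm's reward proves the theorem. ∎
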